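# SHARP CONDITIONS FOR MESH INDEPENDENT SOLUTION OF INTEGRAL EQUATIONS WITH EUCLIDEAN GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns GMRES in the Euclidean scalar product for uniquely solvable second-kind equations with continuous kernels, discretized by convergent quadrature rules with $N$ positive weights $w_j$ of sum one. Campbell, Ipsen, Kelley, Meyer, and Xue proved that convergence is mesh independent, uniformly in the right hand side, if $\kappa=(N\sum w_j^2)^{1/2}$ stays bounded. We show that this condition is necessary for every kernel with a unique continuation property, a Gaussian for example. For such a kernel, all nonincreasing residual histories of a given length and above a given tolerance occur once $\kappa$ is large, and only the right hand side has to be chosen. For any continuous kernel the iteration count is at most $(2+o(1))\log\kappa/\log\log\kappa$. For every sequence of rules with $\kappa$ unbounded and $\max w_j=O(1/\log\kappa)$, a Baire generic kernel attains the constant 2 along a subsequence, through exact stagnation. Mesh independence for each fixed kernel and continuous right hand side is equivalent to a strictly weaker condition on the nodes.

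**Key words.** Integral Equations, GMRES iteration, Nyström method, Mesh Independence, Stagnation

**AMS(MOS) subject classifications.** 65F10, 65R20, 65D32

## 1. Introduction.

In this paper we determine the quadrature rules for which a general purpose GMRES code, which knows nothing of the weights, solves second-kind integral equations in a mesh independent way. The analysis of Campbell, Ipsen, Kelley, Meyer, and Xue [3] covers the scalar product defined by the quadrature rule with no restriction on its positive weights. For the Euclidean scalar product it needs a bound on $N\sum w_j^2$, which enters through one application of the Cauchy–Schwarz inequality [3, (1.23)].

One might expect this requirement to be an artifact of the proof. The eigenvalues do not depend on the scalar product, the matrix is numerically a low rank perturbation of the identity, and GMRES adapts its polynomial to the right hand side. We show that the requirement is exactly the right one. We also describe what the iteration can do when it is violated, and for how many steps.

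### 1.1. GMRES.

All vectors, functions, and measures take values in $\mathbb F$, which is either $\mathbb R$ or $\mathbb C$. Arithmetic is exact. For a matrix $I-B$ and an initial residual $V\ne0$, the relative residual after $l$ steps of GMRES [13] is

$$R_l(V)=\min_{p\in\mathcal P_l}\|p(I-B)V\|/\|V\|,$$

where $\mathcal P_l$ consists of the polynomials of degree at most $l$ with $p(0)=1$. Expanding $p$ in powers of $1-z$ gives

$$R_l(V)=\min_{\zeta\in\mathbb F^l}\frac{\|V-Y(V)\zeta\|}{\|V\|},\qquad Y(V)=[\,V-BV,\ \dots,\ V-B^lV\,].\tag{1.1}$$

For $0<\epsilon<1$ we call the matrix *$(l,\epsilon)$-universal* if, for every sequence $1=c_0\ge c_1\ge\dots\ge c_l\ge\epsilon$, there is $V\neq0$ with $R_j(V)=c_j$ for all $j\le l$. The choice $c_j\equiv1$ gives exact stagnation for $l$ steps. The restarted method GMRES($l$) then makes no progress at all.

Greenbaum, Pták, and Strakoš [8] showed that any nonincreasing residual history is possible if the matrix is built for that history. Matalon and Spillane [10] fix the system and build the scalar product. Constraints imposed by Toeplitz structure are studied in [6], and the relation between such constructions and practical problems is raised in [4]. Here the discretization fixes both the matrix and the scalar product, and one matrix must produce all the histories.

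### 1.2. Motivating Example.

Our standing hypotheses on the rules are essentially those of [3].

**Assumption 1.1.**

1. *$\Omega\subset\mathbb R^d$ is compact and is the closure of its nonempty interior. Lebesgue measure $dx$ is scaled so that $\Omega$ has mass one.*
2. *The $n$th rule has distinct nodes $x_1,\dots,x_{N_n}\in\Omega$ and positive weights $w_1,\dots,w_{N_n}$ of sum one. The measures $\mu_n=\sum_jw_j\delta_{x_j}$ converge weakly to $dx$.*

Open sets are understood relative to $\Omega$, and we omit the level $n$ where it is clear. For $k\in C(\Omega\times\Omega)$ let $K$ be the integral operator with kernel $k$ and let $A=I-K$. The fully discrete matrix is $A_n=I-B_n$, where $(B_n)_{ij}=k(x_i,x_j)w_j$. Vectors are functions on the nodes, and $P_n$ is restriction to the nodes. We use

$$(U,V)=\frac1{N_n}\sum_jU_j\bar V_j,\qquad (U,V)_w=\sum_jw_jU_j\bar V_j,\qquad \|V\|_1=\sum_jw_j|V_j|.$$

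The norms of the two scalar products are $\|\cdot\|$ and $\|\cdot\|_w$, and $|\zeta|$ is the ordinary Euclidean norm of a coefficient vector.

We write $R_l^n(V)$ for (1.1) with the matrix $A_n$ and the norm $\|\cdot\|$. The iteration count $\mathrm{it}_n(\epsilon)$ is the least $l$ such that $R_l^n(V)\le\epsilon$ for all $V\ne0$. Set

$$\kappa_n=\Big(N_n\sum_jw_j^2\Big)^{1/2},\qquad \nu_n=\frac1{N_n}\sum_j\delta_{x_j},\qquad \omega_n=\frac{\sum_jw_j^2\delta_{x_j}}{\sum_jw_j^2}.$$

Then $1\le\kappa_n\le\sqrt{N_n}$, and

$$\|B_nV\|_\infty\le\|k\|_\infty\|V\|_1,\qquad \|V\|_1\le\|V\|_w\le\|V\|_\infty,\qquad \kappa_n^{-1}\|V\|_1\le\|V\|\le\|V\|_\infty.\tag{1.2}$$

If $A$ is nonsingular and $\{\kappa_n\}$ is bounded, [3, Theorem 1.1] provides for each $\rho\in(0,1)$ a constant $M(\rho)$ such that, for large $n$,

$$R_l^n(V)\le M(\rho)\rho^l\quad\text{for all } l \text{ and all } V\ne0.\tag{1.3}$$

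The constant kernel $k=1/2$ suggests that $\kappa_n$ matters. The symmetric part of $B_n$ has largest eigenvalue $(1+\kappa_n)/4$, so the first step can stagnate if and only if $\kappa_n\ge3$. The second step, however, solves the system. The question is whether a kernel of infinite rank can sustain the stagnation.

Standard rules have $\kappa_n\to\infty$. Divide $[0,1]$ at the points $2^{-1},\dots,2^{1-n}$ and apply the $n$ point Gauss rule on each subinterval. For this *geometric Gauss rule*, $N_n=n^2$, $\max_jw_j=O(1/n)$, and $\kappa_n\asymp N_n^{1/4}$.

The practical importance of scaling Nyström systems by the weights is known [1], [2], and [7] contains a small matrix for which a change of scalar product makes GMRES(1) stagnate. Estimates for Euclidean GMRES are commonly obtained from equivalence of norms; see [14] and the recent work [5], [12]. In our setting this costs a factor $(\max w_j/\min w_j)^{1/2}\ge\kappa_n$. Such upper bounds cannot decide whether mesh independence is actually lost. We know of no earlier converse to (1.3) and no matching lower bound.

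### 1.3. Main Results.

Some hypothesis on the kernel is needed, since GMRES terminates in $r+1$ steps when $k$ has rank $r$. For a finite Borel measure $\sigma$ on $\Omega$ put

$$K\sigma=\int k(\cdot,y)\,d\sigma(y),\qquad K'\sigma=\int k(x,\cdot)\,d\sigma(x).$$

We identify a function $g$ with the measure $g\,dx$.

**Assumption 1.2.** *The kernel is continuous, and if $\sigma\ne0$, then neither $K\sigma$ nor $K'\sigma$ vanishes identically on a nonempty open set.*

This holds for $k(x,y)=\phi(x-y)$ whenever $\phi\not\equiv0$ is real analytic and integrable on $\mathbb R^d$. Indeed, if $\phi*\sigma$ vanishes on an open set, it vanishes everywhere. The entire function $\hat\sigma$ then vanishes wherever $\hat\phi\ne0$, so $\sigma=0$. The same argument applies to $K'$. Gaussians and Love's kernel $1/(1+(x-y)^2)$ on an interval are examples. So are their small multiples, for which $A_n$ is self-adjoint and as close to $I$ as we like in the norm $\|\cdot\|_w$.

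**THEOREM 1.1.** *Let Assumptions 1.1 and 1.2 hold, and let $l\ge1$ and $\epsilon\in(0,1)$. There is $\kappa_*$, depending on $l$, $\epsilon$, $k$, and the sequence of rules, such that $A_n$ is $(l,\epsilon)$-universal whenever $\kappa_n\ge\kappa_*$. If $A$ is also nonsingular, the following are equivalent.*

*(a) $\{\kappa_n\}$ is bounded.*

*(b) For each $\rho\in(0,1)$ an estimate (1.3) holds for all large $n$.*

*(c) For some $m$ and all large $n$, Euclidean GMRES($m$) converges from every initial residual.*

The next theorem gives the length of the delay. Let

$$L(t)=\frac{\log t}{\log\log t},\qquad w_n^{\max}=\max_jw_j.$$

A property holds for *generic* $k$ if it holds on a dense $G_\delta$ subset of $C(\Omega\times\Omega)$.

**THEOREM 1.2.** *Let Assumption 1.1 hold and let $\{\kappa_n\}$ be unbounded.*

1. *If $k$ is continuous and $A$ is nonsingular, then for each $\epsilon\in(0,1)$*
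$$\limsup_{\kappa_n\to\infty}\ \mathrm{it}_n(\epsilon)/L(\kappa_n)\le2.\tag{1.4}$$
2. *Suppose that $\{w_n^{\max}\log\kappa_n\}$ is bounded. For generic $k$, $A$ is nonsingular and there is a subsequence along which $\kappa_n\to\infty$ and $A_n$ is $(l_n,\epsilon_n)$-universal, with $l_n/L(\kappa_n)\to2$ and $\epsilon_n\to0$. In particular, equality holds in (1.4) for every $\epsilon$.*

On those levels the residual history is therefore arbitrary, above a vanishing tolerance, until almost the step at which every right hand side has converged. Part 1 is a short consequence of Moret's inequality [11]. The substance is Part 2, in which the rules are given and not chosen by us.

The proof of Part 1 also gives $\mathrm{it}_n(\epsilon)\le(1+o(1))L(N_n)$ for all rules satisfying Assumption 1.1. The constant 1 is best possible. To see this, apply Part 2 to the midpoint rule with $n$ equal cells in $[0,1/2]$ and $2^n$ in $[1/2,1]$, for which $\log\kappa_n\sim\frac12\log N_n$.

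The order $L(\kappa_n)$ is not confined to rough kernels or to subsequences. The function $1+\min(x,y)$ is the Green's function of $-u''$ on $[0,1]$ with $u'(0)=u(0)$ and $u'(1)=0$. Let $D_n$ be the discrepancy $\sup_I|\mu_n(I)-|I||$, taken over intervals $I\subset[0,1]$.

**THEOREM 1.3.** *Let Assumption 1.1 hold with $\Omega=[0,1]$, and let $k(x,y)=\lambda(1+\min(x,y))$ with $\lambda\ne0$ real. There is $C=C(\lambda)$ such that if $l\ge2$ and*

$$l^{Cl}\max(D_n,\kappa_n^{-1/2})\le1,$$

*then $R_l^n(V)=1$ for some real $V\ne0$. Hence, if $A$ is nonsingular and $D_n=O(\kappa_n^{-c})$ for some $c>0$, then $\mathrm{it}_n(\epsilon)\asymp L(\kappa_n)$ as $\kappa_n\to\infty$, for each $\epsilon\in(0,1)$.*

Composite Gauss rules satisfy $D_n\le2w_n^{\max}$ by the Chebyshev–Markov–Stieltjes inequalities. So Theorems 1.2 and 1.3 both apply to the geometric Gauss rule.

In these results the initial residual depends on $n$. For a fixed continuous function there is a different criterion.

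**THEOREM 1.4.** *Let Assumption 1.1 hold and let $0\ne f\in C(\Omega)$.*

1. *Suppose that $\liminf_n\nu_n(U)>0$ for every nonempty open $U$. If $k$ is continuous, $A$ is nonsingular, and $\rho\in(0,1)$, there is $M$ such that $R_l^n(P_nf)\le M\rho^l$ for all $l$ and all large $n$.*
2. *Suppose that $f$ vanishes outside an open set $U$ with $\liminf_n\nu_n(U)=0$. Then for generic $k$ we have $\limsup_nR_l^n(P_nf)=1$ for every $l$.*

Since $\mu_n(U)^2\le\kappa_n^2\nu_n(U)$, boundedness of $\kappa_n$ implies the hypothesis of Part 1. The converse fails for the midpoint rule on $[0,1]$ with one cell $[0,n^{-1/4}]$ and $n$ other cells of equal length. The geometric Gauss rule falls under Part 2, with $U=(1/2,1]$.

We prove Theorem 1.1 in § 2, Theorems 1.2 and 1.4 in § 3, and Theorem 1.3 in § 4.

## 2. Proof of Theorem 1.1.

In § 2.1 we give two criteria for universality. In § 2.2 we draw what we need from the assumptions, and in § 2.3 we show that one of the criteria always applies.

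### 2.1. Criteria for Universality.

The first lemma deduces slow convergence from fast convergence. If a sphere of initial residuals is reduced quickly, by polynomials that surround the constant polynomial 1, then every slower history occurs inside the sphere. Let $\mathcal D$ be the closed unit ball of $\mathbb F^l$.

**LEMMA 2.1.** *Let $\epsilon\in(0,1)$, let $z\mapsto V_z$ be continuous on $\mathcal D$, and let $Y_z=Y(V_z)$ have rank $l$ for all $z\in\mathcal D$. Suppose that, for some invertible real-linear map $J$ of $\mathbb F^l$,*

$$\|V_z-Y_zJz\|<\epsilon\|V_z\|\quad\text{for } |z|=1.\tag{2.1}$$

*Then $I-B$ is $(l,\epsilon)$-universal.*

*Proof.* Write $Y_z=Q_zT_z$, where $Q_z$ has orthonormal columns $q_1,\dots,q_l$ and $T_z$ is upper triangular with positive diagonal. Both factors are continuous in $z$, and $V_z\ne0$. Put $\gamma_i(z)=(V_z,q_i)/\|V_z\|$. By (1.1),

$$R_j(V_z)^2=1-\sum_{i\le j}|\gamma_i(z)|^2,\qquad j\le l.\tag{2.2}$$

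With $\xi=T_zJz/\|V_z\|$, inequality (2.1) reads $1-|\gamma|^2+|\gamma-\xi|^2<\epsilon^2$. On $\partial\mathcal D$ we therefore have

$$|\gamma|^2>1-\epsilon^2\quad\text{and}\quad|\gamma-\xi|<|\gamma|.$$

So the segment from $\gamma$ to $\xi$ avoids $0$. The segment from $\xi$ to $Jz$ also avoids $0$, because convex combinations of $T_z/\|V_z\|$ and $I$ are nonsingular. The Brouwer degree of $\gamma$ at $0$ thus equals that of $J$, which is $\pm1$.

The ball $|g|^2\le1-\epsilon^2$ does not meet $\gamma(\partial\mathcal D)$. The degree is therefore nonzero throughout this ball, and the ball lies in the range of $\gamma$. Take $g_i=(c_{i-1}^2-c_i^2)^{1/2}$ and use (2.2). □

For a vector $b$ we write $Z(b)=[\,Bb,\dots,B^lb\,]$.

**LEMMA 2.2.** *Let $B=B_n$, $Z=Z(b)$, $\epsilon\in(0,1)$, and $\Lambda\ge\max(1,\|k\|_\infty)$. Suppose that $\tau>0$ and $M\ge1$ satisfy*

$$\|Z\zeta\|\ge\tau|\zeta|,\qquad\|Z\zeta\|_\infty\le M\|Z\zeta\|\qquad\text{for all }\zeta\in\mathbb F^l.\tag{2.3}$$

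*If $48\sqrt l\,M\Lambda^l\|b\|\le\epsilon^2\tau$, then $A_n$ is $(l,\epsilon)$-universal.*

*Proof.* Choose a matrix $G$ such that $\|ZGz\|=|z|$ for all $z$. Let $t=4\|b\|/\epsilon$ and $V_z=b-tZGz$. Then

$$Y_z\zeta+Z\zeta=\sum_{i=1}^l\zeta_i\,(V_z+tB^iZGz).$$

For $z\in\mathcal D$, each vector in parentheses has norm at most $3tM\Lambda^l$, by (1.2) and (2.3). Hence

$$\|Y_z\zeta+Z\zeta\|\le3\sqrt l\,tM\Lambda^l|\zeta|\le\tfrac\epsilon4\|Z\zeta\|,$$

and $Y_z$ has rank $l$. If $|z|=1$ and $\zeta=tGz$, then $\|Z\zeta\|=t$, $\|V_z\|\ge3t/4$, and

$$\|V_z-Y_z\zeta\|=\|b-(Y_z\zeta+Z\zeta)\|\le\epsilon t/2.$$

Lemma 2.1 applies with $J=tG$. □

### 2.2. Consequences of Assumptions 1.1 and 1.2.

By uniform continuity of $k$, weak convergence $\sigma_n\to\sigma$ implies uniform convergence $K\sigma_n\to K\sigma$. Also, $g_n\mu_n\to g\,dx$ weakly whenever continuous functions $g_n$ converge uniformly to $g$. Induction on $i$ now shows that, for vectors $b_n$,

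$$b_n\mu_n\to\sigma\ \text{weakly}\quad\Longrightarrow\quad\|B_n^ib_n-P_nK^i\sigma\|_\infty\to0\quad\text{for each } i\ge1.\tag{2.4}$$

**LEMMA 2.3.** *Let Assumption 1.2 hold. If the measures $\sigma_1,\dots,\sigma_l$ and the function $\sum_{i=1}^lK^i\sigma_i$ all vanish on a nonempty open set $U$, then every $\sigma_i$ is zero. The same is true with $K'$ in place of $K$.*

*Proof.* The case $l=1$ is contained in Assumption 1.2. For $l>1$ that assumption gives $\sigma_1+\sum_{i\ge2}K^{i-1}\sigma_i=0$ as a measure. The continuous function $\sum_{i\ge2}K^{i-1}\sigma_i$ then vanishes almost everywhere on $U$, hence everywhere on $U$. By induction $\sigma_2=\dots=\sigma_l=0$, and so $\sigma_1=0$. □

### 2.3. Completion of the Proof.

Suppose that no $\kappa_*$ exists. Then there is a subsequence along which $\kappa_n\to\infty$ and no $A_n$ is $(l,\epsilon)$-universal. We may assume that $\nu_n\to\nu$ and $\omega_n\to\omega$ weakly along it. The limits are probability measures. Let $S$ be the support of $\nu$.

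*Case 1: $S=\Omega$.* Choose a continuous $h$ with $0\le h\le1$ that vanishes on a nonempty open set and is positive at some point of the support of $\omega$. Then $\sigma=h\omega\ne0$. Lemma 2.3, with $\sigma_i=\zeta_i\sigma$, shows that $K\sigma,\dots,K^l\sigma$ are linearly independent in $C(\Omega)$. Since $S=\Omega$, they are independent in $L^2(\nu)$.

Let $b_n$ have components $h(x_j)w_j/\sum_iw_i^2$. Then $b_n\mu_n=h\omega_n\to\sigma$. By (2.4), the inequalities (2.3) hold for large $n$, with $\tau$ and $M$ independent of $n$. Since $\|b_n\|\le1/\kappa_n\to0$, Lemma 2.2 gives a contradiction.

*Case 2: $S\ne\Omega$.* Choose disjoint nonempty open sets $U$ and $U'$ whose closures miss $S$. Let $\mathcal G$ be the space of continuous functions that vanish outside $U$. We claim that the map

$$g\mapsto(Kg|_S,\dots,K^lg|_S)$$

from $\mathcal G$ to $C(S)^l$ has dense range. If measures $\sigma_1,\dots,\sigma_l$ on $S$ annihilate the range, then $\sum_i(K')^i\sigma_i$ vanishes on $U$. They are zero by Lemma 2.3, and the claim follows from the Hahn–Banach theorem.

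Let $f$ be continuous, equal to $1$ on $S$ and to $0$ on $U'$. By the claim we can choose $g_0,\dots,g_l\in\mathcal G$ so that, on $S$ and for $1\le i,j\le l$, $K^i(f+g_0)$ is as close as we like to $1$ and $K^ig_j$ is as close as we like to $-\delta_{ij}$. Put

$$v_z=f+g_0+\sum_{j=1}^lz_jg_j,\qquad y_{z,i}=v_z-K^iv_z.$$

We may thus arrange that, for all $z\in\mathcal D$,

$$v_z=1\quad\text{and}\quad|y_{z,i}-z_i|\le\frac{\epsilon}{2\sqrt l}\qquad\text{on } S.$$

For $|z|=1$ this gives

$$\|v_z\|_{L^2(\nu)}=1,\qquad\Big\|v_z-\sum_i\bar z_iy_{z,i}\Big\|_{L^2(\nu)}\le\epsilon/2.\tag{2.5}$$

The function $v_z$ is nonzero and vanishes on $U'$. If $\sum\zeta_iy_{z,i}=0$ on $\Omega$, then $\sum K^i(\zeta_iv_z)=0$ on $U'$, and $\zeta=0$ by Lemma 2.3. By compactness, the Gram matrices of $y_{z,1},\dots,y_{z,l}$ in $L^2(dx)$ are uniformly positive definite for $z\in\mathcal D$.

Let $V_z=P_nv_z$. By (2.4), the Gram matrices of $V_z,B_nV_z,\dots,B_n^lV_z$ in $(\cdot,\cdot)_w$ and $(\cdot,\cdot)$ converge to those of $v_z,Kv_z,\dots,K^lv_z$ in $L^2(dx)$ and $L^2(\nu)$ respectively. The convergence is uniform on $\mathcal D$, since $v_z$ is affine in $z$. For large $n$ the first limit shows that $Y_z$ has rank $l$ on $\mathcal D$. The second, together with (2.5), gives (2.1) with $Jz=\bar z$. Lemma 2.1 gives a contradiction.

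It remains to prove the equivalences. That (a) implies (b) is [3, Theorem 1.1]. If (b) holds, then (c) holds for any $m$ with $M(\rho)\rho^m<1$. If (a) fails, then for each $m$ infinitely many $A_n$ are $(m,1/2)$-universal, so (c) fails. □

## 3. Proofs of Theorems 1.2 and 1.4.

We first obtain the upper bounds. We then show that any kernel can be perturbed slightly so that they are nearly attained.

### 3.1. The Upper Bounds.

Let $A$ be nonsingular. By [3, Lemma 2.1], applied to the weighted scalar product, there is $\Gamma$ such that $\|A_n^{-1}\|_w\le\Gamma$ for large $n$. Moret's inequality [11] gives, for every vector $g$,

$$\min_{p\in\mathcal P_j}\|p(A_n)g\|_w\le\|A_n^{-1}\|_w^j\,s_1\cdots s_j\,\|g\|_w,$$

where $s_1\ge s_2\ge\cdots$ are the singular values of $B_n$ in $(\cdot,\cdot)_w$, continued by zeros. Since

$$\sum_is_i^2=\sum_{i,j}|k(x_i,x_j)|^2w_iw_j\le\|k\|_\infty^2,$$

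we have $s_1\cdots s_j\le(\|k\|_\infty/\sqrt j)^j$.

As in [9], we use the smoothing of the integral operator to change norms. Take $g=B_nV$ and the residual polynomial $(1-z)^2p(z)$. Two applications of (1.2) yield, for $j\ge1$,

$$R_{j+2}^n(V)\le\|k\|_\infty^2\Big(\frac{\Gamma\|k\|_\infty}{\sqrt j}\Big)^j\,\frac{\|V\|_1}{\|V\|}.\tag{3.1}$$

The last quotient is at most $\kappa_n$. If $j\sim tL(\kappa_n)$ with $t>0$ fixed, then

$$j^{j/2}=\kappa_n^{t/2+o(1)}.\tag{3.2}$$

Taking any $t>2$ proves Part 1 of Theorem 1.2.

Under the hypothesis of Part 1 of Theorem 1.4, $\|P_nf\|$ is bounded away from zero for large $n$. The quotient in (3.1) is then bounded for $V=P_nf$, and that part follows too.

### 3.2. A Perturbation Lemma.

We shall twice use an elementary estimate. Let $T$ be an $l\times l$ unit upper triangular Toeplitz matrix whose $i$th superdiagonal has modulus at most $\Lambda^i$, with $\Lambda\ge1$. By induction, the $i$th superdiagonal of $T^{-1}$ has modulus at most $(2\Lambda)^i$. Therefore

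$$|T\zeta|\ge(2\Lambda)^{-l}|\zeta|.\tag{3.3}$$

The next lemma inserts a shift, the classical source of stagnation, into a given kernel. The constant 2 in Theorem 1.2 arises because a uniformly small kernel can contain a shift of length $l$ with weight $l^{-1/2-o(1)}$.

**LEMMA 3.1.** *Let Assumption 1.1 hold, let $k_0\in C(\Omega\times\Omega)$, and let $\delta>0$. There is $C=C(k_0,\delta)\ge2$ with the following property. If $l\ge C$, $Cl\,w_n^{\max}\le1$, and $\|b\|_1=1$, then on a nonempty open subset of the ball $\|k-k_0\|_\infty<\delta$ the matrix $Z(b)$ satisfies (2.3) with*

$$\tau=(Cl\log l)^{-l/2},\qquad M=C\sqrt l.$$

*Proof.* It is enough to find one such kernel in the ball. Since $Z(b)$ is continuous in $k$, doubling $C$ then covers a neighborhood.

Choose a polynomial kernel $\sum_{s=1}^r\phi_s(x)\psi_s(y)$ within $\delta/3$ of $k_0$, with $\phi_s$ real and $|\phi_s|\le1$. Choose $\alpha\in(0,1]$ so that $\alpha(2+\sum_s\|\psi_s\|_\infty)\le\delta/3$. Let $l\ge\max(r,2)$, and let $p$ be a power of two with $l+r\le p\le4l$.

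*Step 1: bounded vectors with disjoint supports.* List the nodes in order of decreasing weight and deal them cyclically into groups $G_1,\dots,G_p$. The sizes of the groups differ by at most one and their weights by at most $w_n^{\max}$. Since $1/N_n\le w_n^{\max}$, both $\mu_n(G_a)$ and $\nu_n(G_a)$ are at least $1/p-w_n^{\max}$.

Consider the polytope of real vectors $u$, supported in $G_a$, such that $\|u\|_\infty\le1$ and

$$(\phi_s,u)=(\phi_s,u)_w=0\quad(1\le s\le r),\qquad(b,u)_w=0.\tag{3.4}$$

These are at most $2r+2$ real equations. A vertex $u_a$ of the polytope therefore equals $\pm1$ at all but at most $2r+2$ nodes of $G_a$. If $C\ge8(2r+3)$, then

$$\min(\|u_a\|^2,\|u_a\|_w^2)\ge\frac1p-(2r+3)w_n^{\max}\ge\frac1{2p}.\tag{3.5}$$

*Step 2: mixing.* Let $(h_{ia})$ be a $p\times p$ Hadamard matrix and put $\beta=(2l\log(4p^2))^{1/2}$. We may assume that

$$\Big|\sum_{i<l}h_{i+1,a}h_{i,a'}\Big|\le\beta\quad\text{for all } a,a'.\tag{3.6}$$

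Indeed, multiply the rows by independent random signs. The terms of each sum become independent signs. By Hoeffding's inequality each of the $p^2$ conditions fails with probability at most $2e^{-\beta^2/(2l)}=1/(2p^2)$.

Define

$$e_i=\sum_ah_{ia}u_a,\qquad e_i'=\sum_a\frac{h_{ia}u_a}{p\|u_a\|_w^2}.$$

Disjointness of the supports and (3.5) give

$$\|e_i\|_\infty\le1,\qquad(e_i,e_j')_w=\delta_{ij},\qquad\Big\|\sum_i\xi_ie_i\Big\|^2\ge\tfrac12|\xi|^2.\tag{3.7}$$

*Step 3: the kernel.* Let $\theta=\alpha/(2\beta)$. At pairs of nodes set

$$k(x,y)=\sum_{s=1}^r\big(\phi_s(x)+\alpha e_{l+s}(x)\big)\psi_s(y)+\alpha e_1(x)\,\overline{\operatorname{sgn}b(y)}+\theta\sum_{i<l}e_{i+1}(x)e_i'(y).$$

By (3.5) and (3.6) the last term has modulus at most $\alpha$. So these values differ from those of the polynomial kernel by at most $\delta/3$. Extend the difference continuously with the same bound. Then $\|k-k_0\|_\infty<\delta$.

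Every vector in the range of $B=B_n$ has the form

$$X=\sum_{i\le l}\xi_ie_i+\sum_{s\le r}\eta_s(\phi_s+\alpha e_{l+s}).$$

By (3.4) the $e_i$ are orthogonal to the $\phi_s$ in $(\cdot,\cdot)$. Hence (3.7) gives

$$\|X\|^2\ge\tfrac12(|\xi|^2+\alpha^2|\eta|^2),\qquad\|X\|_\infty\le\sqrt l\,|\xi|+2\sqrt r\,|\eta|.\tag{3.8}$$

This proves the second inequality of (2.3) with $M=C\sqrt l$.

*Step 4: the Krylov matrix.* For any vector $V$ put

$$\xi_i(V)=(V,e_i')_w\quad(1\le i\le l),\qquad\chi(V)=(V,\operatorname{sgn}b)_w.$$

By (3.4) and (3.7), $\xi_i(X)$ is the coefficient $\xi_i$ of Step 3. Moreover

$$\xi(b)=0,\qquad\xi_1(BV)=\alpha\chi(V),\qquad\xi_{i+1}(BV)=\theta\,\xi_i(V).$$

Therefore $\xi_i(B^jb)=\alpha\theta^{i-1}\chi(B^{j-i}b)$ for $i\le j$, and $\xi_i(B^jb)=0$ for $i>j$. In matrix form,

$$\xi(Z\zeta)=\alpha\operatorname{diag}(1,\theta,\dots,\theta^{l-1})\,T\zeta,$$

where $T$ is upper triangular Toeplitz with $i$th superdiagonal $\chi(B^ib)$. We have $\chi(b)=\|b\|_1=1$, and (1.2) gives $|\chi(B^ib)|\le\Lambda^i$ with $\Lambda=1+\|k_0\|_\infty+\delta$. By (3.3) and (3.8),

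$$\|Z\zeta\|\ge\frac{\alpha\theta^{l-1}}{\sqrt2\,(2\Lambda)^l}|\zeta|\ge\Big(\frac{\alpha}{4\Lambda\beta}\Big)^l|\zeta|.$$

Since $\beta^2\le2l\log(64l^2)$, this is the first inequality of (2.3). □

### 3.3. Completion of the Proofs.

The kernels for which $A$ is nonsingular form an open set. The set is dense because $I-tK$ is singular for only countably many $t$.

*Part 2 of Theorem 1.2.* Fix an integer $q\ge16$ and put $l_n=\lfloor(2-1/q)L(\kappa_n)\rfloor$. Let $\mathcal O_q$ be the interior of the set of kernels for which $A_n$ is $(l_n,1/q)$-universal for some $n$ with $\kappa_n\ge q$. We show that $\mathcal O_q$ is dense.

Let $k_0$ and $\delta$ be given, and put $\Lambda=1+\|k_0\|_\infty+\delta$. As $\kappa_n\to\infty$ we have $l_n\to\infty$ and, by hypothesis, $l_nw_n^{\max}\to0$. The vector with components $b_j=w_j/\sum_iw_i^2$ satisfies $\|b\|_1=1$ and $\|b\|=1/\kappa_n$. Lemma 3.1 thus applies with $l=l_n$. Its constants satisfy, by (3.2),

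$$48\sqrt l\,M\Lambda^l\|b\|/\tau=\kappa_n^{-1/(2q)+o(1)}.$$

This is less than $q^{-2}$ when $\kappa_n$ is large. By Lemma 2.2, the open set supplied by Lemma 3.1 then lies in $\mathcal O_q$.

By Baire's theorem, a generic $k$ has $A$ nonsingular and belongs to every $\mathcal O_q$. Letting $q\to\infty$ produces the subsequence. Along it $\mathrm{it}_n(\epsilon)>l_n$ for every $\epsilon<1$. □

*Part 2 of Theorem 1.4.* Let $\mathcal O_q$ now be the interior of the set of kernels for which $R_q^n(P_nf)>1-1/q$ for some $n\ge q$. Since $R_l^n$ is nonincreasing in $l$, it is again enough to show that each $\mathcal O_q$ is dense.

Pass to a subsequence with $\nu_n(U)\to0$ and let $b=P_nf/\|P_nf\|_1$. Then $\|b\|\to0$, because $\|P_nf\|_1\to\int|f|\,dx>0$. Also $w_n^{\max}\to0$, because $dx$ has no atoms. Given $k_0$ and $\delta$, fix $l\ge\max(q,C)$ and apply Lemma 3.1 for large $n$. Here $\tau$ and $M$ do not depend on $n$.

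Since $b$ is supported in $U$,

$$|(b,Z\zeta)|\le\vartheta\,\|b\|\,\|Z\zeta\|,\qquad\vartheta=M\nu_n(U)^{1/2}\to0.$$

Put $s=\sum_i\zeta_i$, so that $b-Y(b)\zeta=(1-s)b+Z\zeta$. Then

$$\|b-Y(b)\zeta\|^2\ge(1-\vartheta)\Big(|1-s|^2\|b\|^2+\frac{\tau^2|s|^2}{l}\Big)\ge\frac{(1-\vartheta)\|b\|^2}{1+l\|b\|^2/\tau^2}.$$

For large $n$ it follows that $R_q^n(b)\ge R_l^n(b)>1-1/q$ throughout the open set of Lemma 3.1. □

## 4. Proof of Theorem 1.3.

In this section vectors are real, $\Lambda=\max(1,2|\lambda|)$, and $l^{O(l)}$ denotes a quantity bounded by $l^{cl}$ with $c$ depending only on $\lambda$. We solve a moment problem in § 4.1 and use it in § 4.2 to construct a stagnating vector.

### 4.1. The Iterated Kernels.

Let $k_m$ be the kernel of $K^m$, and let $k_m^n$ be the iterated kernel formed with $\mu_n$ in place of $dx$. Both are symmetric, and $(B_n^m)_{ij}=k_m^n(x_i,x_j)w_j$. Both are bounded by $\Lambda^m$ and are Lipschitz in each variable with constant $\Lambda^m$. Integration by parts bounds the quadrature error for a Lipschitz function $\phi$ by $D_n\operatorname{Lip}(\phi)$. Induction on $m$ then gives

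$$|k_m^n(x,y)-k_m(a,y)|\le\Lambda^m\big(mD_n+|x-a|\big).\tag{4.1}$$

**LEMMA 4.1.** *Let $l\ge2$, $D_n\le1/(32l)$, and $a\in[0,1]$. Let $E$ be a set of nodes with $\mu_n(E)\ge1/2$. There are vectors $g_1,\dots,g_l$, supported in $E$, such that*

$$\|g_i\|_\infty\le l^{O(l)},\qquad\int k_m(a,y)g_i(y)\,d\mu_n(y)=\delta_{mi}\quad(1\le m,i\le l).$$

*Proof.* Let $P=\sum_{m\le l}\zeta_mk_m(a,\cdot)$ and $t=\int_E|P|\,d\mu_n$. By the Hahn–Banach theorem in $L^1(E,\mu_n)$, it suffices to prove that $|\zeta|\le l^{O(l)}t$.

On each of $[0,a]$ and $[a,1]$ the function $k_1(a,\cdot)$ is affine and $k_{m+1}(a,\cdot)''=-\lambda k_m(a,\cdot)$. So $P$ is a polynomial of degree less than $2l$ on each of them.

The nodes of $E$ at which $|P|\le4t$ have weight at least $1/4$. One of the two intervals, say $I$, contains such nodes of weight at least $1/8$. An interval of length $1/(32l)$ has weight at most $1/(16l)$. We can therefore select, one at a time, $2l$ of these nodes in $I$ at mutual distances greater than $1/(64l)$. Lagrange interpolation at them bounds $P$ and all its derivatives inside $I$ by

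$$4t\cdot2l\,(2l)!\,(64l)^{2l}=l^{O(l)}t.$$

At an interior point $y$ of $I$,

$$(-\lambda)^{1-j}P^{(2j-2)}(y)=\sum_{m=j}^lk_{m-j+1}(a,y)\,\zeta_m,\qquad1\le j\le l.$$

This is a triangular Toeplitz system whose diagonal has modulus $|k(a,y)|\ge|\lambda|$. After division by the diagonal, (3.3) applies with $2\Lambda$ in place of $\Lambda$. It gives $|\zeta|\le l^{O(l)}t$. □

### 4.2. Completion of the Proof.

The nodes with $w_j\ge\kappa_n/N_n$ have $\nu_n$-measure at most $1/\kappa_n$. The remaining nodes have $\omega_n$-measure at most $1/\kappa_n$, since $\sum w_j^2=\kappa_n^2/N_n$. One of these two sets carries at least half of the weight. So there are $\pi\in\{\nu_n,\omega_n\}$ and a set $E$ of nodes with

$$\mu_n(E)\ge1/2,\qquad\pi(E)\le1/\kappa_n.$$

It suffices to find $u\ne0$ such that

$$\int u\,(B_n^mu-u)\,d\pi=0,\qquad1\le m\le l.\tag{4.2}$$

If $\pi=\nu_n$, take $V=u$. If $\pi=\omega_n$, take $V=Wu$ with $W=\operatorname{diag}(w_j)$; symmetry of $k_m^n$ gives $V^TB_n^mV=u^TW^2B_n^mu$. In both cases (4.2) says that $V$ is orthogonal to the columns of $Y(V)$, so that $R_l^n(V)=1$.

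Let $h=\max(D_n,\kappa_n^{-1/2})$, and take $C$ so large that the hypothesis forces $h\le1/(32l)$. Cover $[0,1]$ by at most $2/h$ subintervals of length at most $h$. One of them, $Q$, has $\pi(Q)\ge h/2$. Then

$$\mu_n(Q)\le2h,\qquad\pi(E)/\pi(Q)\le2h.\tag{4.3}$$

Choose $a\in Q$ and let $g_1,\dots,g_l$ be given by Lemma 4.1. For $z\in[-1,1]^l$ put

$$g=\sum_i(1+z_i)g_i,\qquad u=\mathbf 1_Q+g,\qquad F_m(z)=\frac1{\pi(Q)}\int u\,(B_n^mu-u)\,d\pi.$$

By (4.3), $Q$ contains a node outside $E$, so $u\ne0$. By (4.1), (4.3), and Lemma 4.1,

$$|(B_n^mu)(x)-1-z_m|\le l^{O(l)}h\quad\text{at each node } x\in Q.$$

The difference between $u(B_n^mu-u)$ and $\mathbf 1_Q(B_n^mu-1)$ is supported in $E$ and is bounded by $l^{O(l)}$. Using (4.3) again, we obtain

$$|F_m(z)-z_m|\le l^{O(l)}h\le1,$$

provided that $C$ is large enough. The continuous map $z\mapsto z-F(z)$ therefore takes the cube into itself. Brouwer's theorem gives a fixed point, and at that point (4.2) holds.

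Finally, let $D_n=O(\kappa_n^{-c})$. For a small constant $c'>0$ and all large $\kappa_n$, the hypothesis of the theorem holds with $l=\lfloor c'L(\kappa_n)\rfloor$. Hence $\mathrm{it}_n(\epsilon)>c'L(\kappa_n)$, and (1.4) supplies the upper bound. □

## REFERENCES

[1] T. Askham and L. Greengard, *Norm-preserving discretization of integral equations for elliptic PDEs with internal layers I: The one-dimensional case*, SIAM Rev., 56 (2014), pp. 625–641.

[2] J. Bremer, *On the Nyström discretization of integral equations on planar curves with corners*, Appl. Comput. Harmon. Anal., 32 (2012), pp. 45–64.

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, C. D. Meyer, and Z. Q. Xue, *Convergence estimates for solution of integral equations with GMRES*, J. Integral Equations Appl., 8 (1996), pp. 19–34.

[4] E. Carson, J. Liesen, and Z. Strakoš, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953.

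[5] S. N. Chandler-Wilde and E. A. Spence, *Coercive second-kind boundary integral equations for the Laplace Dirichlet problem on Lipschitz domains*, arXiv:2210.02432.

[6] F. Chen and K. M. Soodhalter, *Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems*, arXiv:2609.24751.

[7] M. Embree, R. B. Morgan, and H. V. Nguyen, *Weighted inner products for GMRES and GMRES-DR*, SIAM J. Sci. Comput., 39 (2017), pp. S610–S632.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[9] C. T. Kelley and Z. Q. Xue, *GMRES and integral operators*, SIAM J. Sci. Comput., 17 (1996), pp. 217–226.

[10] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193.

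[11] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[12] H. Q. Nguyen, K. Cools, and C. V. Le, *Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning*, arXiv:2612.08715.

[13] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[14] M. Sarkis and D. B. Szyld, *Optimal left and right additive Schwarz preconditioning for minimal residual methods with Euclidean and energy norms*, Comput. Methods Appl. Mech. Engrg., 196 (2007), pp. 1612–1621.
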